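# The Cost of an Irrelevant Feature in Pure Exploration Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much harder a pure exploration linear bandit becomes when irrelevant features are added, and hence how much model selection can save. When the target arms can be sampled, we prove that $m$ additional features increase the square root of the instance-dependent complexity by at most the square root of the complexity of the unstructured bandit on the best $m+1$ arms. This inequality is sharp. Up to constants, it and monotonicity characterize the complexity profiles of nested linear models. For general transductive instances we give a two-sided formula in terms of the $m$ hardest suboptimal arms. We then show that a fixed budget learner cannot in general match the complexity of the true model. Up to logarithmic factors, it pays for exactly one additional feature.

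## 1 INTRODUCTION

In a pure exploration linear bandit, a learner samples arms whose mean rewards are linear in known features, and tries to find the best arm. In the fixed confidence setting, the difficulty of an instance is measured by the value $\rho^\star$ of an experimental design problem (Soare et al., 2014; Fiez et al., 2019). The same quantity is the usual benchmark in the fixed budget setting (Katz-Samuels et al., 2020; Balagopalan et al., 2026).

Zhu, Katz-Samuels and Nowak (2022) introduced model selection for this problem. Only the first $d_\star$ of $D$ features affect the reward, and each truncation level $d$ has its own complexity $\rho_d^\star$. They proved that $\rho_d^\star$ is non-decreasing for $d\ge d_\star$, and that a single step can be arbitrarily large. Their algorithms aim to pay $\rho^\star_{d_\star}$ instead of $\rho^\star_D$.

These two facts leave a basic question open: *how can the sequence $\rho_d^\star$ grow?* A new feature may take arbitrary values on all arms, and can inflate the variances under a fixed design without limit. One might therefore expect a few features to destroy the benefit of a large linear structure. We show that this is impossible when the target arms can be sampled. Up to constants, $m$ features cost no more than $m$ unstructured arms.

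The earlier bounds that we know concern one model at a time. When all arms can be sampled, $\rho_D^\star=O(D/\Delta_{\min}^2)$ (Soare et al., 2014). The algorithm of Tao et al. (2018) implies a bound of order $\sum_{i\le D}\Delta_i^{-2}$, where $\Delta_i$ is the $i$-th smallest gap. Balagopalan et al. (2026, Theorem G.1) prove a related comparison. These bounds correspond to the case of our inequality in which the smaller model is $\{0\}$, and they cannot use the fact that a submodel is easy. Maynard-Zhang et al. (2026) show that $\rho^\star$ depends only on the arms adjacent to the optimum, but there may be arbitrarily many such arms.

### 1.1 Contribution and Outline

- In Section 3, we prove the growth law $\sqrt{\rho^\star_{d+m}}\le\sqrt{\rho^\star_d}+\sqrt{M_m}$, where $M_m$ is the complexity of the unstructured bandit on the best $m+1$ arms. We prove its sharpness, its converse, and a two-sided version for transductive instances.
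- In Section 4, we deduce that verifying a recommendation has an additive cost. We also prove a growth law for the Gaussian width that appears in guarantees at moderate confidence.
- In Section 5, we show that the validation term in the fixed budget bound of Zhu et al. (2022) cannot be removed, and we find its instance-dependent form. Our algorithm covers general transductive instances, which they left open.
- In Section 6, we extend the growth law to misspecified models and to asymptotic regret.

## 2 PROBLEM SETTING

We are given finite action and target sets $\mathcal X,\mathcal Z\subset\mathbb R^D$ with $\mathcal Z\subseteq\operatorname{span}(\mathcal X)$. Pulling $x\in\mathcal X$ returns $h(x)=\langle\theta_\star,x\rangle$ plus independent $1$-sub-Gaussian noise. The maximizer $z_\star$ of $h$ over $\mathcal Z$ is unique. We call the other targets $z_1,\dots,z_K$ *rivals*, and order their gaps $\Delta_i=h(z_\star)-h(z_i)$ so that $\Delta_{\min}=\Delta_1\le\dots\le\Delta_K$.

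**Nested Models.** Let $\Theta_d$ be the span of the first $d$ coordinate vectors, and let $\psi_d$ keep the first $d$ coordinates. The smallest $d$ with $\theta_\star\in\Theta_d$ is $d_\star$. Later features are called *irrelevant*.

**Additional Notations.** Put $y_i=(z_\star-z_i)/\Delta_i$. For $t\in\mathbb R_+^{\mathcal X}$, let $A(t)=\sum_xt_xxx^\top$, with leading $d\times d$ block $A_d(t)$. A *design* $\lambda$ is a probability vector on $\mathcal X$. For a subspace $W$ and a nonempty $S\subseteq[K]$, define
$$
\rho(W,S)=\min_\lambda\ \max_{i\in S}\ \sup_{u\in W}\frac{\langle y_i,u\rangle^2}{u^\top A(\lambda)u},
$$
with $0/0=0$ and $c/0=\infty$ for $c>0$. Write $\rho(W)=\rho(W,[K])$. The complexity measure of Zhu et al. (2022) is
$$
\rho_d^\star=\rho(\Theta_d)=\min_\lambda\max_i\|\psi_d(y_i)\|^2_{A_d(\lambda)^{-1}} .
$$

For $m\ge1$ and $n=\min\{m,K\}$, let
$$
M_m=\min_{t_0,\dots,t_n>0}\Big\{\sum_{i=0}^nt_i:\ \frac1{t_0}+\frac1{t_i}\le\Delta_i^2\ \text{ for } i\in[n]\Big\},\qquad H_m=\sum_{i=1}^n\Delta_i^{-2}.
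$$
Thus $M_m$ is the value of $\rho^\star$ for the unstructured bandit on $z_\star,z_1,\dots,z_n$. The constraints force $t_0>\Delta_1^{-2}$ and $t_i>\Delta_i^{-2}$, and twice these values is feasible. Hence
$$
\Delta_1^{-2}+H_m\le M_m\le4H_m. \tag{1}
$$
If all gaps equal $\Delta$, then $M_m=(1+\sqrt n)^2/\Delta^2$.

## 3 THE GROWTH OF THE SAMPLE COMPLEXITY

Our main result places no condition on the additional features.

**Theorem 1.** *Suppose $\mathcal Z\subseteq\mathcal X$. For all $0\le d<d+m\le D$,*
$$
\sqrt{\rho^\star_{d+m}}\le\sqrt{\rho^\star_d}+\sqrt{M_m}.
$$

In particular, $\rho^\star_{d+m}\le2\rho_d^\star+8H_m$, whatever the values of $d$ and $|\mathcal X|$. The jump of order $\Delta_{\min}^{-2}$ constructed by Zhu et al. (2022) is therefore the largest possible, up to constants. Their doubling trick over dimensions loses at most a constant factor and an additive $O(H_{d_\star})$.

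The bound can be attained up to a factor $4$ starting from any instance, and its cross term is necessary.

**Proposition 1.** *Let $m\ge1$.*

*(a) To any instance in $\mathbb R^d$ with $\mathcal Z\subseteq\mathcal X$, one can append $m$ irrelevant features with values in $[-1,1]$ so that $\rho^\star_{d+m}\ge\max\{\rho_d^\star,M_m\}$.*

*(b) For every $r>0$ there is a sequence of instances with $\mathcal Z\subseteq\mathcal X$ and $M_m=(1+\sqrt m)^2$, along which $\rho^\star_{d_\star}\to r$ and $\rho^\star_{d_\star+m}\to(\sqrt r+\sqrt{M_m})^2$.*

We next show that, up to constants, Theorem 1 and monotonicity are the only restrictions on the whole sequence.

**Theorem 2.** *Fix an instance in $\mathbb R^d$ with $\mathcal Z\subseteq\mathcal X$. Let $\rho_d^\star=r_0\le r_1\le\dots\le r_J$ satisfy $\sqrt{r_{j+m}}\le\sqrt{r_j}+\sqrt{M_m}$ whenever $0\le j<j+m\le J$. One can append $J$ irrelevant features with values in $[0,1]$, and add the actions $e_{d+1},\dots,e_{d+J}$, so that*
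$$
r_j/64\le\rho^\star_{d+j}\le9r_j\qquad\text{for all }0\le j\le J.
$$

### 3.1 General Transductive Instances

Without $\mathcal Z\subseteq\mathcal X$, the gaps do not restrict growth. For $\mathcal X=\{e_1,\dots,e_D\}$ and a single rival, $\sqrt{\rho_d^\star}=\|\psi_d(y_1)\|_1$, whose increments beyond $d_\star$ are arbitrary. Nevertheless, $m$ features still correspond to $m$ rivals. Define
$$
\kappa_m=\max_{1\le|S|\le m}\rho(\mathbb R^D,S),\qquad
\rho_d^{+m}=\sup\{\rho(W):\Theta_d\subseteq W\subseteq\mathbb R^D,\ \dim W\le d+m\}.
$$
The first is the cost of eliminating the $m$ hardest rivals in the ambient model. The second is the complexity after adding the $m$ most harmful linear combinations of the remaining features.

**Theorem 3.** *For every instance, every $d$ and every $m\ge1$,*
$$
\max\{\rho_d^\star,\kappa_m\}\le\rho_d^{+m}\le\Big(\sqrt{\rho_d^\star}+\sqrt{\tfrac{2m}{m+1}\kappa_m}\Big)^2\le3(\rho_d^\star+\kappa_m).
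$$

**Our Approaches.** We use the fact that $\sqrt{\rho(W)}$ is a 2-summing norm. Its dual form, a finite case of the domination theorem of Pietsch (1967), assigns one perturbation of $\theta_\star$ to each rival. Truncating the coordinates of these perturbations destroys their feasibility. We instead split them orthogonally in the space indexed by the *rivals*. This preserves feasibility and leaves a remainder of rank at most $m$.

For Theorem 1 we bound the remainder directly. For Theorem 3 we use the theorem of Tomczak-Jaegermann (1979) that $m$ vectors determine the 2-summing norm of a rank-$m$ operator up to a constant. Appendix A proves the versions of both classical results that we need.

## 4 FIXED CONFIDENCE SETTING

Up to logarithmic factors and a rounding term, Zhu et al. (2022) find $z_\star$ after $\rho^\star_{d_\star}$ samples. Their guarantee is unverifiable, since the algorithm does not stop. With Gaussian noise, an algorithm that stops and is correct with probability $1-\delta$ on all of $\mathbb R^D$ needs $\rho_D^\star\log(1/2.4\delta)$ samples in expectation. RAGE attains this up to logarithmic factors and rounding (Fiez et al., 2019).

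Since $\rho_D^\star=\rho_{d_\star}^{+(D-d_\star)}$, Theorems 1 and 3 determine the cost of verification.

**Corollary 1.** *Let $m=D-d_\star\ge1$. Every instance satisfies*
$$
\tfrac12(\rho^\star_{d_\star}+\kappa_m)\le\rho_D^\star\le3(\rho^\star_{d_\star}+\kappa_m).
$$
*If $\mathcal Z\subseteq\mathcal X$, then also $\rho_D^\star\le2\rho^\star_{d_\star}+8H_m$.*

For very large target sets, the factor $\log|\mathcal Z|$ in these guarantees matters. Katz-Samuels et al. (2020) replace $\rho^\star_d\log|\mathcal Z|$ by the squared Gaussian width
$$
\omega_d^\star=\inf_\lambda\Big(\mathbb E\max_i\big\langle\psi_d(y_i),A_d(\lambda)^{-1/2}\xi\big\rangle\Big)^2,\qquad\xi\sim\mathcal N(0,I_d).
$$
Here $\mathcal X$ spans $\mathbb R^D$, and $\lambda$ ranges over designs with full support. Irrelevant features have an additive effect on this quantity too.

**Theorem 4.** *Suppose $\mathcal Z\subseteq\mathcal X$ and $\operatorname{span}(\mathcal X)=\mathbb R^D$. For $1\le d<d+m\le D$,*
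$$
(\omega^\star_{d+m})^{1/3}\le(\omega_d^\star)^{1/3}+\big(4M_m\min\{m,2\log K\}\big)^{1/3}.
$$

The proof is constructive. It keeps a given design for the small model and adds pulls of target arms, chosen by a weighted form of the $D_s$-optimality criterion of Kiefer (1961).

## 5 FIXED BUDGET SETTING

Call an instance *normalized* if $|h(x)|\le1$ on $\mathcal X$ and $\Delta_K\le2$. For $\mathcal Z\subseteq\mathcal X$, the error bound of Zhu et al. (2022) has a selection term governed by $\rho^\star_{d_\star}$ and a validation term governed by $\Delta_{\min}^{-2}$. They absorb the second into the first under a separation assumption on the truncated arms. Without such an assumption, no algorithm achieves the resulting guarantee.

**Proposition 2.** *Let the noise be standard Gaussian, and put $L=\log(8T/\Delta_{\min})$. There is no constant $C$ and no fixed budget algorithm whose error probability is at most $L^C\exp(-T/(L^C\rho^\star_{d_\star}))$ for all normalized instances and all $T\ge L^C\rho^\star_{d_\star}$. This holds even for $\mathcal X=\mathcal Z$ and $D=2$.*

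We now identify the obstruction on each instance. Let
$$
\|y\|_{\mathcal X}=\min\Big\{\|v\|_1:\sum_xv_xx=y\Big\}=\max\Big\{\langle y,u\rangle:\max_x|\langle x,u\rangle|\le1\Big\},
$$
where the equality is linear programming duality. Lemma 1 with a single rival, which is the theorem of Elfving (1952), gives
$$
\kappa_1=\max_i\|z_\star-z_i\|_{\mathcal X}^2/\Delta_i^2 .
$$

**Theorem 5.** *Let the noise be standard Gaussian, and fix $\mathcal X$ and $\mathcal Z$. Consider any algorithm whose error probability tends to zero as $T\to\infty$ on every normalized instance. For every $\theta_\star$ such that $3\theta_\star$ is normalized,*
$$
\limsup_{T\to\infty}\frac1T\log\frac1{\mathbb P_{\theta_\star}(\widehat z\ne z_\star)}\le\frac1{2\kappa_1}.
$$

Algorithm 1 shows that nothing more is needed. It follows the selection-validation scheme of Zhu et al. (2022), and its inner loop is their GEMS-b subroutine with unequal round budgets. The validation step is a sequence of duels under Elfving designs, so target arms never have to be pulled. We use the decreasing weights $w_k=1/(2k\log_2^2(k+1))$, which sum to less than one.

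> **Algorithm 1: Selection and Validation by Duels**
>
> **Input:** Budget $T$.
>
> **Step 1: Selection.** For $\ell=1,\dots,T$, set $\widehat{\mathcal S}=\mathcal Z$ and repeat the following for $k=1,\dots,T$.
>
> 1. Put $n=w_\ell w_kT/2$. Find the largest $d\in[D]$ such that $d^2+d+2\le n$ and some design $\lambda$ satisfies $4^k\|\psi_d(z-z')\|^2_{A_d(\lambda)^{-1}}\le2^\ell$ for all $z,z'\in\widehat{\mathcal S}$. If there is none, end this run.
> 2. By Carathéodory's theorem, take such a $\lambda$ supported on at most $(d^2+d+2)/2$ actions. Pull each $x$ exactly $\lceil n\lambda_x/2\rceil$ times, and compute a least squares estimate $\widehat\theta\in\mathbb R^d$ from these pulls.
> 3. Remove every $z$ for which some $z'\in\widehat{\mathcal S}$ has $\langle\widehat\theta,\psi_d(z'-z)\rangle\ge2^{-k}$.
>
> Let $\widehat z_\ell$ be any arm that survives run $\ell$.
>
> **Step 2: Validation.** Start from any $\widehat z\in\mathcal Z$. For $\ell=T,\dots,1$, if $\widehat z_\ell\ne\widehat z$:
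>
> 1. Write $\widehat z_\ell-\widehat z=\sum_xv_xx$ with $\|v\|_1$ minimal.
> 2. Make $\lfloor w_\ell T/2\rfloor$ independent pulls with probabilities $|v_x|/\|v\|_1$. Multiply each reward by $\operatorname{sign}(v_x)$.
> 3. If the sum is positive, replace $\widehat z$ by $\widehat z_\ell$.
>
> **Output:** $\widehat z$.

**Theorem 6.** *Consider any normalized transductive instance. Put $\ell_\star=\lceil\log_2(64\rho^\star_{d_\star})\rceil$, $k_\star=\lfloor\log_2(4/\Delta_{\min})\rfloor$ and $w_\star=w_{\ell_\star}w_{k_\star}$. Algorithm 1 uses at most $T$ samples. If $T\ge2(d_\star^2+d_\star+2)/w_\star$, its error probability is at most*
$$
2Kk_\star\exp\Big(-\frac{w_\star T}{1024\,\rho^\star_{d_\star}}\Big)+\ell_\star\exp\Big(-\frac{w_{\ell_\star}T}{16\,\kappa_1}\Big).
$$

By Theorem 3, the error exponent is at least $w_\star/(1024\rho^{+1}_{d_\star})$. The loss $1/w_\star$ is polylogarithmic in $\rho^\star_{d_\star}$ and $1/\Delta_{\min}$, and does not depend on $T$ or $D$.

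Conversely, suppose an algorithm has error exponent at least $1/F$ on every normalized instance, where $F$ is a finite complexity measure no smaller than the benchmark $\rho^\star_{d_\star}$. On the instances covered by Theorem 5 we get $F\ge2\kappa_1$, and Theorem 3 then gives $F\ge\rho^{+1}_{d_\star}/3$. In this sense a fixed budget learner pays for exactly one feature.

The table summarizes the three settings, up to logarithmic factors and rounding terms.

| Setting | Additional features paid for | Complexity |
|---|---|---|
| Fixed confidence, unverifiable (Zhu et al., 2022) | $0$ | $\rho^\star_{d_\star}$ |
| Fixed budget | $1$ | $\rho^\star_{d_\star}+\kappa_1$ |
| Fixed confidence, verifiable | $D-d_\star$ | $\rho^\star_{d_\star}+\kappa_{D-d_\star}$ |

All three can differ. For the arms $e_1$ and $(1-\varepsilon)e_1+e_i$ with $2\le i\le D$, and $\theta_\star=e_1/3$, their orders are $1$, $\varepsilon^{-2}$ and $D\varepsilon^{-2}$. Balagopalan et al. (2026) convert verifiable fixed confidence guarantees into fixed budget guarantees at a logarithmic cost. Proposition 2 shows that unverifiable guarantees admit no such conversion.

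## 6 MISSPECIFICATION AND REGRET

**Misspecified Models.** The proofs of Theorems 1 and 3 use only that the $\Delta_i$ are positive and ordered. They therefore apply to the measure $\rho^\star_d(\varepsilon)$ of Zhu et al. (2022), in which rewards need not be linear and $\Delta_i$ is replaced by $\max\{\Delta_i,\varepsilon\}$. They also apply to $\iota_d^\star$, in which every $\Delta_i$ is replaced by $1$. For $\mathcal Z\subseteq\mathcal X$ we obtain
$$
\sqrt{\rho^\star_{d+m}(\varepsilon)}\le\sqrt{\rho^\star_d(\varepsilon)}+\frac{1+\sqrt m}{\varepsilon},\qquad\sqrt{\iota^\star_{d+m}}\le\sqrt{\iota_d^\star}+1+\sqrt m .
$$
The second inequality explains why $\iota_d^\star$ stays stable in their example while $\rho_d^\star$ jumps.

**Regret.** Suppose $\mathcal X=\mathcal Z$ spans $\mathbb R^D$ and the noise is standard Gaussian. For $d\ge d_\star$, the optimal asymptotic regret in the model $\Theta_d$ is $c_d^\star\log T$ (Lattimore and Szepesvári, 2017), where
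$$
c_d^\star=\inf_{t\in(0,\infty)^{\mathcal X}}\Big\{\sum_it_{z_i}\Delta_i:\ \|\psi_d(z_i)\|^2_{A_d(t)^{-1}}\le\Delta_i^2/2\ \text{ for all } i\Big\}.
$$

**Proposition 3.** *For $d_\star\le d<d+m\le D$, we have $\sqrt{c^\star_{d+m}}\le\sqrt{c_d^\star}+\big(\sum_{i\le\min\{m,K\}}2/\Delta_i\big)^{1/2}$.*

The sum is the Lai–Robbins constant of the unstructured bandit on the best $m+1$ arms, so the law has the same form as Theorem 1.

## 7 DISCUSSION

We determined how the complexity of pure exploration can grow along nested linear models, and used this to compare unverifiable, fixed budget and verifiable identification.

Three limitations remain. Theorem 2 describes the attainable profiles only up to constants. The fixed budget bounds match only up to logarithmic factors, and there we take $\rho^\star_{d_\star}$ as the benchmark without claiming that it is a pointwise lower bound. Finally, Theorems 1 and 4 concern design values. We do not know whether the optimal sample complexity at every fixed $\delta$ obeys an additive law with no logarithmic loss.

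## A SUPPORTING MATERIALS

A matrix $U=[u_1,\dots,u_K]\in\mathbb R^{D\times K}$ is *feasible for $W$* if its columns lie in $W$ and $\|U^\top x\|_2\le1$ for every $x\in\mathcal X$. Put
$$
\operatorname{val}_S(U)=\Big(\sum_{i\in S}\langle y_i,u_i\rangle^2\Big)^{1/2},\qquad\operatorname{val}=\operatorname{val}_{[K]} .
$$
These are seminorms in $U$. In all constructions below, unspecified columns are zero.

**Lemma 1** (after Pietsch, 1967)**.** *We have $\sqrt{\rho(W,S)}=\sup\{\operatorname{val}_S(U):U\text{ feasible for }W\}$.*

*Proof.* Write $\rho=\rho(W,S)$. It is finite because every $y_i$ lies in $\operatorname{span}(\mathcal X)$. For an optimal design $\lambda$ and a feasible $U$,
$$
\operatorname{val}_S(U)^2\le\rho\sum_iu_i^\top A(\lambda)u_i=\rho\sum_x\lambda_x\|U^\top x\|^2\le\rho .
$$

For the converse, assume $\rho>0$ and let $\mathcal P=\{(i,u)\in S\times W:\langle y_i,u\rangle=1\}$. By homogeneity and the minimax theorem, which applies because the simplex is compact,
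$$
\frac1\rho=\max_\lambda\inf_{(i,u)\in\mathcal P}\sum_x\lambda_x\langle x,u\rangle^2=\inf_\mu\max_x\mathbb E_\mu\langle x,u\rangle^2 .
$$
Here $\mu$ ranges over finitely supported distributions on $\mathcal P$. Given $v>1/\rho$, choose $\mu$ for which the last maximum is at most $v$. Set $u_i=\sqrt{\mu(i)/v}\;\mathbb E_\mu[u\mid i]$ whenever $\mu(i)>0$. By Jensen's inequality $U$ is feasible, and $\operatorname{val}_S(U)^2=1/v$. ∎

**Lemma 2.** *Let $V\subseteq W$ with $\dim W\le\dim V+m$, and let $U$ be feasible for $W$. There is an orthogonal projection $Q$ on $\mathbb R^K$ of rank at most $m$ such that*
$$
\operatorname{val}(U)\le\sqrt{\rho(V)}+\operatorname{val}(UQ).
$$

*Proof.* The subspace $E=\{a\in\mathbb R^K:Ua\in V\}$ is the kernel of a linear map into $W/V$, so it has codimension at most $m$. Let $Q$ project onto $E^\perp$. The columns of $U(I-Q)$ lie in $V$, and $\|(I-Q)U^\top x\|\le1$ for all $x\in\mathcal X$. Thus $U(I-Q)$ is feasible for $V$. Apply the triangle inequality and Lemma 1. ∎

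**Lemma 3** (after Tomczak-Jaegermann, 1979)**.** *If $U$ is feasible for $\mathbb R^D$ and $Q$ is an orthogonal projection on $\mathbb R^K$ of rank $n\ge1$, then $\operatorname{val}(UQ)^2\le\frac{2n}{n+1}\kappa_n$.*

*Proof.* We choose rivals with the determinantal sampler of Hough et al. (2006). Start from $Q_n=Q$. For $k=n,\dots,1$, draw $i_k=i$ with probability $\|Q_ke_i\|^2/k$, and set
$$
g_k=\frac{Q_ke_{i_k}}{\|Q_ke_{i_k}\|},\qquad Q_{k-1}=Q_k-g_kg_k^\top .
$$
Each $Q_k$ is an orthogonal projection of rank $k$, and the $g_k$ are orthonormal. The indices $i_k$ are distinct because $Q_{k-1}e_{i_k}=0$. By Bessel's inequality, the matrix whose column $i_k$ is $Ug_k$ is feasible. With $c_i=U^\top y_i$, Lemma 1 gives
$$
\sum_{k=1}^n\langle c_{i_k},g_k\rangle^2\le\kappa_n .
$$

Since $\mathbb E[g_kg_k^\top\mid Q_k]=Q_k/k$, induction gives $\mathbb EQ_k=(k/n)Q$. By Jensen's inequality,
$$
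\mathbb E\langle c_{i_k},g_k\rangle^2=\frac1k\sum_i\mathbb E\langle c_i,Q_ke_i\rangle^2\ge\frac k{n^2}\sum_i\langle c_i,Qe_i\rangle^2=\frac k{n^2}\operatorname{val}(UQ)^2 .
$$
Summing over $k$ proves the claim. ∎

**Lemma 4.** *Let $D=d+m$ and $A(t)\succ0$. Let $\mathcal X_0\subseteq\mathcal X$ carry tolerances $\varepsilon_x>0$. There is $b\in[0,1]^{\mathcal X_0}$ with $\sum_xb_x\le m$ such that, for*
$$
A=A(t)+\sum_{x\in\mathcal X_0}\frac{b_x}{\varepsilon_x^2}xx^\top,\qquad R=A^{-1}-\operatorname{diag}(A_d^{-1},0),
$$
*the matrix $R$ is positive semidefinite of rank $m$, and $\|x\|_R\le\varepsilon_x$ for all $x\in\mathcal X_0$.*

*Proof.* For any $A\succ0$, block inversion shows that $0\preceq R\preceq A^{-1}$, that $R$ has rank $m$, and that $\operatorname{tr}(RA)=m$. Over $s\in\mathbb R_+^{\mathcal X_0}$, maximize
$$
\log\det A(t+s)-\log\det A_d(t+s)-\sum_x\varepsilon_x^2s_x .
$$
The objective tends to $-\infty$ as $\|s\|\to\infty$, so a maximizer $s$ exists. Put $A=A(t+s)$. The first-order conditions give $\|x\|_R^2\le\varepsilon_x^2$, with equality when $s_x>0$. Set $b_x=s_x\varepsilon_x^2=s_x\|x\|_R^2$. Then $b_x\le s_x\|x\|^2_{A^{-1}}\le1$, and $\sum_xb_x\le\operatorname{tr}(RA)=m$. ∎

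## B OMITTED PROOFS FOR SECTION 3

Let $n=\min\{m,K\}$. At the optimum defining $M_m$, we have $t_i=(\Delta_i^2-1/t_0)^{-1}$ for $i\in[n]$. We use this formula to define $t_i$ for all $i\in[K]$, so that $t_1\ge\dots\ge t_K>0$. The objective diverges as $t_0\downarrow\Delta_1^{-2}$ and as $t_0\to\infty$. Its derivative in $t_0$ therefore vanishes at the optimum, which gives
$$
\sum_{i=1}^nt_i^2=t_0^2. \tag{2}
$$

### B.1 Proof of Theorem 1

Let $U$ be feasible for $\Theta_{d+m}$, and take $Q$ from Lemma 2 with $V=\Theta_d$. By Lemma 1, it suffices to show that $\operatorname{val}(UQ)^2\le M_m$.

Put $a=QU^\top z_\star$ and $b_i=\|Qe_i\|$. Since $z_\star\in\mathcal X$, we have $\|a\|\le1$. Since $z_i\in\mathcal X$, we have $|\langle z_i,UQe_i\rangle|\le b_i$. By Cauchy–Schwarz and $1/t_0+1/t_i=\Delta_i^2$,
$$
\langle y_i,UQe_i\rangle^2\le\frac{(|a_i|+b_i)^2}{\Delta_i^2}\le t_0a_i^2+t_ib_i^2 .
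$$
The numbers $b_i^2=Q_{ii}$ lie in $[0,1]$ and sum to at most $m$. As $t_1,\dots,t_K$ is non-increasing,
$$
\operatorname{val}(UQ)^2\le t_0+\sum_{i=1}^nt_i=M_m .\qquad∎
$$

### B.2 Proof of Proposition 1

**Part (a).** For $i\le n$, let feature $d+i$ equal $t_i/t_0$ on $z_\star$, equal $-1$ on $z_i$, and vanish on all other arms. Any remaining features are zero. By (2), these values lie in $[-1,1]$, and the matrix with columns $u_i=e_{d+i}$ for $i\le n$ is feasible. Its squared value is
$$
\sum_{i=1}^n\frac{(1+t_i/t_0)^2}{\Delta_i^2}=\sum_{i=1}^nt_i^2\Big(\frac1{t_i}+\frac1{t_0}\Big)=M_m .
$$
The bound $\rho^\star_{d+m}\ge\rho_d^\star$ follows from $\Theta_d\subseteq\Theta_{d+m}$.

**Part (b).** For $N\ge2$, work in $\mathbb R^N\oplus\mathbb R\oplus\mathbb R^m$ with $\theta_\star=(0,1,0)$, so that $d_\star=N+1$. The targets are
$$
z_\star=(0,1,m^{-1/2}\mathbf 1),\qquad z_{ijs}=(-s\sqrt{r/N}\,e_j,\,0,\,-e_i),
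$$
for $i\in[m]$, $j\in[N]$ and $s\in\{\pm1\}$. All gaps equal $1$, so $M_m=(1+\sqrt m)^2$. The actions are the targets, the vectors $(e_j,0,0)$, and $(0,N,0)$.

Placing mass $1/N$ on $(0,N,0)$ and spreading the rest evenly over the $(e_j,0,0)$ gives
$$
\rho^\star_{d_\star}\le\frac r{1-1/N}+\frac1N .
$$
Now take $u_{ijs}=(se_j/\sqrt{2m},\,0,\,e_i/\sqrt{2N})$. Then $UU^\top=\operatorname{diag}(I_N,0,I_m)$, so $\|U^\top x\|^2\le1+r/N$ for every action. Each of the $2mN$ rivals satisfies $\langle z_\star-z_{ijs},u_{ijs}\rangle=(\sqrt r+1+\sqrt m)/\sqrt{2mN}$. By Lemma 1,
$$
\rho^\star_{d_\star+m}\ge\frac{(\sqrt r+\sqrt{M_m})^2}{1+r/N}.
$$
These two bounds and Theorem 1 give both limits as $N\to\infty$. ∎

### B.3 Proof of Theorem 2

**Step 1: The construction.** We have $r_0>0$ because $\langle y_i,\theta_\star\rangle=1$. Let $j_0=0$. As long as it exists, let $j_s$ be the first index with $r_{j_s}\ge4r_{j_{s-1}}$, and write $R_s=r_{j_s}$. For $s\ge1$, let $j_s'$ be the last index with $r_{j_s'}\le R_s/4$. Then $j_{s-1}\le j_s'<j_s$, so the blocks $I_s=\{j_s'+1,\dots,j_s\}$ are disjoint.

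Put $m_s=|I_s|$. The hypothesis gives $\sqrt{M_{m_s}}\ge\sqrt{R_s}/2$. By (1),
$$
\alpha_s:=\sqrt{R_s/(16H_{m_s})}\le1 .
$$
For $i\le\min\{m_s,K\}$, write $f_{s,i}=e_{d+j_s'+i}$ and add $\alpha_sf_{s,i}$ to the arm $z_i$. All other new coordinates of the original arms are zero. The new actions are orthogonal to $\Theta_d$, so $\rho_d^\star$ is unchanged by Lemma 1.

**Step 2: The lower bound.** Fix $j$, and let $s$ be the largest index with $j_s\le j$. Then $r_j<4R_s$. If $s=0$, we have $\rho^\star_{d+j}\ge R_0$. Otherwise the columns $u_i=f_{s,i}$ are feasible for $\Theta_{d+j}$, because each action has at most one nonzero coordinate in block $s$, of size at most $1$. Their squared value is $\alpha_s^2H_{m_s}=R_s/16$. In both cases $\rho^\star_{d+j}\ge r_j/64$.

**Step 3: The upper bound.** Let $\sigma\ge0$ be the number of blocks that meet $[j]$. Then $R_\sigma\le4r_j$: this is clear if $\sigma=0$, and otherwise follows from $j>j_\sigma'$.

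Let $U$ be feasible for $\Theta_{d+j}$, and let $P$ be the coordinate projection onto $\Theta_d$. Each $f_{s,i}$ is an action, so $\|U^\top f_{s,i}\|\le1$. Moreover, $U^\top f_{s,i}=0$ for $s>\sigma$. Hence $\|U^\top Px\|\le1+\sigma$ for every action $x$, and $PU/(1+\sigma)$ is feasible for $\Theta_d$. We also have
$$
\langle y_i,u_i\rangle=\langle y_i,Pu_i\rangle-\sum_{1\le s\le\sigma:\ i\le m_s}\frac{\alpha_s\langle f_{s,i},u_i\rangle}{\Delta_i},\qquad|\langle f_{s,i},u_i\rangle|\le1 .
$$
By the triangle inequality, $1+\sigma\le2^\sigma$ and $R_s\ge4R_{s-1}$,
$$
\operatorname{val}(U)\le(1+\sigma)\sqrt{R_0}+\sum_{s=1}^\sigma\frac{\sqrt{R_s}}4\le\frac32\sqrt{R_\sigma}\le3\sqrt{r_j}.
$$
Lemma 1 completes the proof. ∎

### B.4 Proof of Theorem 3

Clearly $\rho_d^{+m}\ge\rho_d^\star$. Let $|S|\le m$, and let $U$ be feasible for $\mathbb R^D$. Setting the columns outside $S$ to zero gives a matrix that is feasible for $W=\Theta_d+\operatorname{span}\{u_i:i\in S\}$ and has value $\operatorname{val}_S(U)$. Since $\dim W\le d+m$, Lemma 1 gives $\rho_d^{+m}\ge\kappa_m$.

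The first upper bound follows from Lemmas 1, 2 and 3, because $\frac{2n}{n+1}\kappa_n$ is non-decreasing in $n$. The second follows from Cauchy–Schwarz. ∎

## C OMITTED PROOFS FOR SECTION 4

### C.1 Proof of Theorem 4

By truncation, assume $D=d+m$. Fix a design $\lambda$ with full support, and let $a\ge0$ be the corresponding expected maximum in the definition of $\omega_d^\star$. Fix $n,n'>0$.

**Step 1: The augmented allocation.** Apply Lemma 4 with $t=n\lambda$, $\mathcal X_0=\mathcal Z$ and
$$
\varepsilon_{z_i}=\Delta_i\sqrt{M_m/n'},\qquad\varepsilon_{z_\star}=\Delta_1\sqrt{M_m/n'} .
$$
By (1), the added mass is at most $(n'/M_m)(\Delta_1^{-2}+H_m)\le n'$. The triangle inequality gives $\|y_i\|_R\le2\sqrt{M_m/n'}$ for every $i$.

**Step 2: The width.** A centered Gaussian vector with covariance $A^{-1}$ is the sum of independent centered Gaussian vectors $G_1$ and $G_2$, with covariances $\operatorname{diag}(A_d^{-1},0)$ and $R$.

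We have $A_d^{-1}\preceq A_d(\lambda)^{-1}/n$, and adding independent centered noise cannot decrease an expected maximum. Hence $\mathbb E\max_i\langle y_i,G_1\rangle\le a/\sqrt n$.

Since $R$ has rank $m$, Cauchy–Schwarz and the Gaussian maximal inequality give
$$
\mathbb E\max_i\langle y_i,G_2\rangle\le\max_i\|y_i\|_R\sqrt{\min\{m,2\log K\}}\le\beta/\sqrt{n'},
$$
where $\beta^2=4M_m\min\{m,2\log K\}$.

**Step 3: Optimization.** Normalizing the allocation to a design yields
$$
\sqrt{\omega^\star_{d+m}}\le\sqrt{n+n'}\,\Big(\frac a{\sqrt n}+\frac\beta{\sqrt{n'}}\Big).
$$
Letting $n\to a^{2/3}$ and $n'\to\beta^{2/3}$ gives $(\omega^\star_{d+m})^{1/3}\le a^{2/3}+\beta^{2/3}$. Take the infimum over $\lambda$. ∎

## D OMITTED PROOFS FOR SECTION 5

Both lower bounds use the standard change of measure argument (Kaufmann et al., 2016). Suppose an event has probability $p$ under $\theta'$ and probability $q$ under $\theta_\star$ after at most $T$ pulls. The chain rule and data processing give
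$$
p\log\frac1q-\log2\le\operatorname{kl}(p,q)\le\frac T2\max_{x\in\mathcal X}\langle x,\theta'-\theta_\star\rangle^2 . \tag{3}
$$

### D.1 Proof of Proposition 2

Take $\mathcal X=\mathcal Z=\{x_1,x_2\}$ with $x_1=(1,0)$ and $x_2=(1-\varepsilon,1)$. Under $\theta_\star=(1/2,0)$, the arm $x_1$ is optimal and $\rho^\star_{d_\star}=4$. Under $\theta'=(1/2,\varepsilon)$, the arm $x_2$ is optimal and $\rho^\star_{d_\star}=16/\varepsilon^2$. Both instances are normalized and have gap $\varepsilon/2$.

Let $T=\lceil\varepsilon^{-3}\rceil$, so that $L=O(\log(1/\varepsilon))$. For small $\varepsilon$, the claimed guarantee applies to both instances, and gives $\mathbb P_{\theta'}(\widehat z=x_2)\ge1/2$. By (3),
$$
\mathbb P_{\theta_\star}(\widehat z=x_2)\ge\tfrac14e^{-\varepsilon^2T}.
$$
For small $\varepsilon$ this exceeds $L^Ce^{-T/(4L^C)}$, a contradiction. ∎

### D.2 Proof of Theorem 5

**Step 1: The alternative instance.** Choose $i$ and $u$ with $\max_x|\langle x,u\rangle|\le1$ and $\langle y_i,u\rangle=\sqrt{\kappa_1}$. Fix $\eta\in(0,1/4]$. Under $\theta_\star-(1+\eta)u/\sqrt{\kappa_1}$, the arm $z_i$ is strictly better than $z_\star$. A small perturbation gives a parameter $\theta'$ whose optimal arm is unique and differs from $z_\star$, and which satisfies
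$$
\max_x|\langle x,\theta'-\theta_\star\rangle|\le(1+2\eta)/\sqrt{\kappa_1}. \tag{4}
$$

**Step 2: It is normalized.** Using $3\theta_\star$ in the dual formula for $\|\cdot\|_{\mathcal X}$ shows that $\sqrt{\kappa_1}\ge3$. Hence $|\langle x,\theta'\rangle|\le(2+2\eta)/3\le1$ on $\mathcal X$.

For every $j$, (4) and $\|y_j\|_{\mathcal X}\le\sqrt{\kappa_1}$ give $\langle z_\star-z_j,\theta'\rangle\in[-2\eta\Delta_j,(2+2\eta)\Delta_j]$. All gaps under $\theta'$ are therefore at most $(2+4\eta)\Delta_K\le3\Delta_K\le2$.

**Step 3: Change of measure.** By assumption, $\mathbb P_{\theta'}(\widehat z\ne z_\star)\to1$. By (3) and (4), the limit superior in the theorem is at most $(1+2\eta)^2/(2\kappa_1)$. Let $\eta\to0$. ∎

### D.3 Proof of Theorem 6

A selection round uses at most $n/2+(d^2+d+2)/2\le n$ samples. Since the weights sum to at most one, each of the two steps uses at most $T/2$ samples.

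Write $\rho=\rho^\star_{d_\star}$. The single column $u_1=\theta_\star$ is feasible, so $\rho\ge1$. Thus $\ell_\star\ge1$ and $64\rho\le2^{\ell_\star}\le128\rho$. The assumption on $T$ implies $\ell_\star,k_\star\le T$.

**Step 1: The selection step.** Consider run $\ell_\star$ and a round $k\le k_\star$. Suppose that at the start of this round, $\widehat{\mathcal S}$ contains $z_\star$ and only arms of gap at most $4\cdot2^{-k}$. This holds for $k=1$.

Under a design $\lambda$ attaining $\rho$, the triangle inequality gives
$$
\|\psi_{d_\star}(z-z')\|_{A_{d_\star}(\lambda)^{-1}}\le8\cdot2^{-k}\sqrt\rho\qquad\text{for all }z,z'\in\widehat{\mathcal S}.
$$
Also $n\ge w_\star T/2\ge d_\star^2+d_\star+2$. The algorithm therefore selects some $d\ge d_\star$, and its model is well specified.

For each $z\in\widehat{\mathcal S}$, the estimate of $h(z_\star)-h(z)$ is unbiased and sub-Gaussian with variance proxy at most $(2/n)2^{\ell_\star}4^{-k}$. All these estimates are within $2^{-k}$ of their means, except with conditional probability at most
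$$
2K\exp\Big(-\frac n{4\cdot2^{\ell_\star}}\Big)\le2K\exp\Big(-\frac{w_\star T}{1024\rho}\Big).
$$
On that event $z_\star$ survives, and every arm of gap at least $2^{1-k}$ is removed. This preserves the induction hypothesis.

Since $2^{1-k_\star}<\Delta_{\min}$, only $z_\star$ remains after round $k_\star$, and a sole survivor is never removed. A union bound over rounds shows that $\mathbb P(\widehat z_{\ell_\star}\ne z_\star)$ is at most the first term of the theorem.

**Step 2: The validation step.** Suppose $\widehat z_{\ell_\star}=z_\star$. The output is wrong only if $z_\star$ loses a duel with index $\ell\le\ell_\star$.

Consider such a duel against $z_i$, with the signed rewards oriented in favor of $z_\star$. They have mean $\Delta_i/\|z_\star-z_i\|_{\mathcal X}\ge\kappa_1^{-1/2}$. Each is a random variable in $[-1,1]$ plus conditionally $1$-sub-Gaussian noise, so its variance proxy is at most $2$. The duel uses $\lfloor w_\ell T/2\rfloor\ge w_{\ell_\star}T/4$ fresh samples. Hence $z_\star$ loses with conditional probability at most $\exp(-w_{\ell_\star}T/(16\kappa_1))$. A union bound over $\ell\le\ell_\star$ gives the second term. ∎

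## E OMITTED PROOFS FOR SECTION 6

### E.1 Proof of Proposition 3

By truncation, assume $D=d+m$. Let $t$ be feasible in the definition of $c_d^\star$, with cost $c$, and fix $p\in(0,1)$. Apply Lemma 4 to $t/(1-p)$, with $\mathcal X_0=\{z_1,\dots,z_K\}$ and $\varepsilon_{z_i}^2=p\Delta_i^2/2$. The resulting allocation satisfies
$$
\|z_i\|^2_{A^{-1}}=\|\psi_d(z_i)\|^2_{A_d^{-1}}+\|z_i\|_R^2\le(1-p)\frac{\Delta_i^2}2+p\frac{\Delta_i^2}2 ,
$$
so it is feasible in the definition of $c^\star_{d+m}$. Its cost is
$$
\frac c{1-p}+\frac1p\sum_i\frac{2b_{z_i}}{\Delta_i}\le\frac c{1-p}+\frac1p\sum_{i\le\min\{m,K\}}\frac2{\Delta_i}.
$$
Minimizing over $p$ and then over $t$ proves the claim. ∎
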